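# Rational Recurrent Networks in Logarithmic or Linear Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which nonlinear recurrent networks can be evaluated exactly in parallel over time. It covers every network whose update is a rational function and which has an input that leaves the state unchanged, such as a closed gate. There are only two possibilities. Either the network computes the same function as a stack of at most $2d$ linear recurrent layers, where $d$ is the state dimension, and associative scans evaluate $n$ steps in $O(\log n)$ time with $O(n)$ work. Or every exact algebraic algorithm needs $\Omega(n)$ time, however many processors it has. The lower bound is unconditional. The result extends Kung's 1976 theorem on scalar recurrences to every dimension.

## I. Introduction

Linear recurrent neural networks (RNNs) such as Mamba [1] can be trained on long sequences because their updates compose associatively, so that a prefix scan evaluates $n$ steps in depth $O(\log n)$ [2]. Some nonlinear recurrences also have scans. The Kalman filter is one [3], and it has been used as a sequence-mixing layer for that reason [4]. Such constructions are found one at a time, by exhibiting a compact family of maps that is closed under composition [5], [6]. Yau et al. [7] ask for a characterization of the sequence models that have both a constant-size state and a fast parallel evaluation. We give one for the exact evaluation of rational networks with a skip input.

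The closest earlier result is due to Kung [8]. He showed that parallelism speeds up a scalar rational recurrence of degree at least two by at most a constant factor. His argument uses the fact that degrees multiply under composition in one variable. This fails in higher dimensions, as the Kalman filter shows. Merrill et al. [9] construct particular nonlinear RNNs that are P-complete or L-complete, which gives conditional lower bounds for those networks. Newton-type methods [10], [11] parallelize many nonlinear RNNs approximately. Krener [12] decomposes continuous-time systems into cascades under the assumption that their Lie algebra is finite-dimensional. For the iterates of a single birational map, degree growth is classified in dimension two [13], and much less is known in higher dimensions [14].

We make three contributions.

1. We show that every conserved quantity of several trajectories driven by the same inputs yields a linear recurrent layer.
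2. We show that if these layers do not exhaust the state, then the degree of the output grows exponentially.
3. We conclude that a network in our class has an exact algorithm of depth $o(n)$ if and only if it is a stack of linear RNNs.

## II. Recurrent Networks in Rational State-Space Form

We consider networks
$$h_0=\iota(x_0),\qquad h_t=f(h_{t-1},x_t),\qquad y_t=\rho(h_t), \tag{1}$$
where $h_t\in\mathbb R^d$, $x_t\in\mathbb R^m$ for $t\ge1$, $y_t\in\mathbb R$, and $\iota,f,\rho$ are rational. Taking $\iota$ constant gives a fixed initial state, and taking the identity gives a free one. The vector $x_t$ is what the recurrence receives after token-wise preprocessing, for example its gates, keys and values.

We assume a *skip input*: $f(h,0)=h$. We also assume that, for general $x_0$, the map $f$ is regular at $(h_0,0)$ and $\rho$ is regular at $h_0$. Here "general" means outside a proper algebraic subset. A closed update gate or a zero step size provides a skip input.

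A *linear stack* with $J$ layers, started at time $a$, is a model
$$\mathbf s^j_t=A_j(\mathbf v^1_{t-1},\dots,\mathbf v^{j-1}_{t-1},x_t)\,\mathbf s^j_{t-1},\qquad \mathbf v^j_t=\mathbf s^j_t/(\mathbf s^j_t)_1,\qquad y_t=\tilde\rho(\mathbf v^1_t,\dots,\mathbf v^J_t). \tag{2}$$
The matrices $A_j$ and the readout $\tilde\rho$ are rational, and the initial vectors $\mathbf s^j_a$ are rational in $x_0,\dots,x_a$. Complex entries are allowed, and can be stored as pairs of reals. Two models agree if their outputs are equal as rational functions, and hence at all inputs outside a null set.

A *circuit* has real inputs, arbitrary real constants, and gates $+,-,\times,\div,\sqrt{\cdot}$ and $\operatorname{sign}$ of fan-in at most two. It can therefore express ReLU, normalization and branching. The degree of a rational function is the larger of the total degrees of its coprime numerator and denominator. The degree of a map is the largest degree of a coordinate.

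**Theorem 1 (Dichotomy).** *For each network (1) with a skip input, exactly one of the following holds.*

*(a) The network agrees, from some time $a\le d$ on, with a linear stack of at most $2d$ layers. The outputs $y_1,\dots,y_n$ are computed by a circuit of depth $O(\log n)$ and size $O(n)$.*

*(b) There is $c>0$ such that $\deg y_n\ge2^{cn}$ for all large $n$. Every circuit that equals $y_n$ on a nonempty open set then has depth at least $cn$. If sums and products of fan-in $K$ are allowed, its depth is at least $cn/\log_2K$.*

The constants and the widths of the layers depend on the network.

From now on we work over $\mathbb C$. A *cell* on an irreducible variety $X$ is a rational map $f:X\times\mathbb C^m\dashrightarrow X$ that, for general $h$, is regular at $(h,0)$ with value $h$. We write $f_x=f(\cdot,x)$, and $F_{\mathbf x}=f_{x_n}\circ\dots\circ f_{x_1}$ for a *word* $\mathbf x=(x_1,\dots,x_n)$. If $M=\mathbb C(X)$, substitution gives a field embedding $f^*:M\to M(x)$.

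Let $t$ be a list of indeterminates and $u\in M(t)$. Write $u$ in lowest terms in $M[t]$, scaled so that a chosen coefficient of the denominator is 1. Let $c(u)$ be the list of all coefficients of the numerator and the denominator.

**Lemma 1 (Propagation of coefficients).** *There is $\lambda\in M[x]$ with $\lambda(0)=1$ such that the entries of $\lambda f^*c(u)$ are polynomials in $x$, and their coefficients form the list $c(f^*u)$ of $f^*u\in M(x,t)$. In particular, this list contains $c(u)$.*

*Proof.* Coprimality survives field extension, so $f^*c(u)$ represents $f^*u$ in lowest terms over $M(x)$. These entries are defined at $x=0$, where they equal $c(u)$. Their least common denominator $\lambda$ can thus be scaled to $\lambda(0)=1$. One entry is 1, so the polynomials $\lambda f^*c(u)$ have no common factor. By Gauss's lemma they represent $f^*u$ in lowest terms in $M[x,t]$. ∎

We next discard the unreachable and unobservable parts of the state, as in realization theory [15].

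**Lemma 2 (Minimal form).** *There are a cell $f$ on an affine variety $X$ of dimension at most $d$, a function $\rho\in\mathbb C(X)$, constants $a\le d$ and $b$, and dominant rational maps $G_n(x_0,\dots,x_n)\in X$ for $n\ge a$, such that*
$$G_{n+1}=f(G_n,x_{n+1}),\qquad y_n=\rho(G_n),\qquad \deg G_n\le\deg y_{n+b}.$$

*Proof.* The Zariski closures of the sets of values of $h_n$ are irreducible. They increase with $n$ because of the skip input, and once two consecutive ones are equal they remain so. Hence they stabilize at a variety $X_0$ at a time $a\le d$, and $f$ restricts to a cell on $X_0$.

Let $M\subseteq\mathbb C(X_0)$ be generated by the lists $c(\rho\circ F_{\mathbf x})$, where $\mathbf x$ runs over words of indeterminates of all lengths. By Lemma 1 these lists are nested and $f^*M\subseteq M(x)$. A subfield of a finitely generated field extension is finitely generated, so the list for one length $b$ generates $M$. Let $X$ be the closure of the image of $X_0$ under this list. Lemma 1 shows that $f$ induces a cell on $X$, and length zero gives $\rho\in M$.

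Let $G_n$ be the image of $h_n$ in $X$. For $n\ge a$, its coordinates are ratios of coefficients of $y_{n+b}$, written in lowest terms as a function of the last $b$ inputs. Their degrees are therefore at most $\deg y_{n+b}$. ∎

We use this cell, with $M=\mathbb C(X)$, for the rest of the proof.

## III. Extracting Linear Layers from Conserved Quantities

Call a field $\mathbb C\subseteq L\subseteq M$ *invariant* if $f^*L\subseteq L(x)$. It represents a part of the state that can be updated on its own. A *linear layer over $L$* is a vector $\mathbf v\in M^w$ with first entry 1 such that
$$\lambda\,f^*\mathbf v=A\mathbf v\qquad\text{for some }0\ne\lambda\in M(x),\quad A\in L(x)^{w\times w}. \tag{3}$$
Then $f^*\mathbf v=A\mathbf v/(A\mathbf v)_1$, so $L(\mathbf v)$ is again invariant.

**Lemma 3 (Algebraic extensions).** *If $L$ is invariant, its algebraic closure $L'$ in $M$ equals $L(\mathbf v)$ for a linear layer $\mathbf v$ over $L$.*

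*Proof.* The extension $L'/L$ is finite. Let $\mathbf v$ be a basis that starts with 1. Each $f^*v_i$ lies in $M(x)$ and is algebraic over $L(x)$. Since $L'(x)$ is algebraically closed in $M(x)$, we get $f^*v_i\in L'(x)=\bigoplus_jL(x)v_j$. ∎

Now let $L\ne M$ be invariant and algebraically closed in $M$. After passing to dense open subsets, the inclusion $L\subset M$ is given by a surjective submersion $\pi:U\to Y$ of smooth varieties, with $U\subseteq X$ and irreducible fibres of dimension $\delta\ge1$. We may assume that $f$ is regular on $U\times\{0\}$. Invariance means that $\pi\circ f_x=\bar f_x\circ\pi$ for a cell $\bar f$ on $Y$.

Let $U_k$ be the smooth irreducible variety of $k$-tuples that lie in a common fibre, with $U_0=Y$. A *conserved quantity* is a function $R\in\mathbb C(U_k)$ such that
$$R(f_xh^1,\dots,f_xh^k)=R(h^1,\dots,h^k).$$
The cross-ratio of four trajectories of a scalar Riccati recursion is an example. The use of such quantities goes back to Lie's superposition principle. For a single birational map, they are related to algebraic group actions in [16].

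**Proposition 1 (A new layer).** *If some conserved quantity does not belong to $L$, then there is a linear layer over $L$ with an entry outside $L$.*

*Proof.* *Step 1: a function whose degree on the fibres stays bounded.* As $R\notin L$, it varies along the fibres in some argument, say the first. Write it as $R(h,\mathbf h)$ with $\mathbf h\in U_{k-1}$. It is a quotient of polynomials of some degree $e$ in $h$.

Choose a transcendence basis $\tau$ of $\mathbb C(U_{k-1})$ over $L$. The map $(\pi,\tau)$ on $U_{k-1}$ is generically finite, of some degree $e'$. For general $(h,t)$, let $\mathbf h_1,\dots,\mathbf h_{e'}$ be the preimages of $(\pi(h),t)$. The elementary symmetric functions of the values $R(h,\mathbf h_j)$ belong to $M(t)$. If they all belonged to $L(t)$, then $R$ would be constant in $h$ along the fibres. Choose one, $u_0$, outside $L(t)$, and put
$$u_n(h,\mathbf x,t)=u_0(F_{\mathbf x}h,t),\qquad |\mathbf x|=n.$$

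Fix a general triple $(y,\mathbf x,t)$, and now let $\mathbf h_j$ be the preimages of $(\bar F_{\mathbf x}y,t)$. Consider the irreducible variety of triples $(y,\mathbf x,\mathbf h)$ with $\mathbf h$ above $\bar F_{\mathbf x}y$. It is generically finite over the space of triples $(y,\mathbf x,t)$. The map $(\mathbf h',\mathbf x)\mapsto(\pi(\mathbf h'),\mathbf x,F_{\mathbf x}\mathbf h')$ dominates it, being a local isomorphism at $\mathbf x=0$.

Thus $\mathbf h_j=F_{\mathbf x}\mathbf h'_j$, with $\mathbf h_j'$ above $y$ and $(\mathbf h'_j,\mathbf x)$ general. On the fibre above $y$ we obtain
$$R(F_{\mathbf x}h,\mathbf h_j)=R(h,\mathbf h'_j).$$
On that fibre, $u_n$ is therefore a quotient of polynomials of degree at most $ee'$, whatever $n$ is.

*Step 2: a bounded space of coefficients.* Let $m_1,\dots,m_I$ be a basis of the $L$-span $V\subset M$ of the monomials of degree at most $ee'$. By Step 1, the $2I$ functions $m_i$ and $m_iu_n$ are linearly dependent on the fibre above a general $(y,\mathbf x,t)$. Hence they are dependent over $L(\mathbf x,t)$. Clearing denominators gives $u_n=\tilde P/\tilde Q$, where $\tilde P,\tilde Q$ are polynomials in $(\mathbf x,t)$ with coefficients in $V$.

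Write $\tilde P=HP$ and $\tilde Q=HQ$ with $P,Q$ coprime over $M$, and let $\theta$ be a nonzero coefficient of $H$. Fix a normal projective $L$-variety with function field $M$. For the valuation $\nu$ of any prime divisor, Gauss's lemma says that the least valuation of a coefficient is additive under products. Every coefficient $\gamma$ of $P$ or $Q$ therefore satisfies
$$\nu(\theta\gamma)\ge\min_i\nu(m_i).$$
These inequalities define a Riemann–Roch space. It is finite-dimensional over $L$ and does not depend on $n$. So the $L$-spans $V_n$ of the lists $c(u_n)$ have bounded dimension.

*Step 3: the layer.* We have $u_{n+1}=f^*u_n$, up to naming the variables. Lemma 1 gives $1\in V_0\subseteq V_1\subseteq\cdots$, so $V_{n+1}=V_n$ for some $n$. Choose from $c(u_n)$ a basis $\mathbf v$ of $V_n$ that starts with 1. By Lemma 1, the entries of $\lambda f^*\mathbf v$ are polynomials in $x$ with coefficients in $V_{n+1}=V_n$. This is (3). Finally $V_0\ne L$, because $u_0\notin L(t)$. ∎

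## IV. Degree Growth in the Absence of Conserved Quantities

We keep $L$ and $\pi$ as above and treat the remaining case.

**Proposition 2 (Exponential growth).** *If every conserved quantity belongs to $L$, then there are an integer $\ell\ge1$ and $c'>0$ such that $\deg G_{a+n\ell}\ge c'\,2^{n/d}$ for all $n\ge1$.*

The plan is to find a quotient of one fibre on which the inputs can produce both a saddle and a fold. Alternating the two creates exponentially many periodic points. The proof takes Sections IV-A to IV-E. Besides textbook algebraic geometry and the holomorphic stable manifold theorem, it uses three published results.

**(N)** [17] A Lie algebra $\mathfrak g$ of holomorphic vector fields partitions a complex manifold into connected immersed submanifolds, its *leaves*. The tangent space of the leaf through $z$ is $\mathfrak g(z)=\{\xi(z):\xi\in\mathfrak g\}$.

**(G)** [18], [19] Suppose that every leaf of a regular algebraic foliation on a smooth irreducible complex variety is Zariski open in its closure. Then, at a general point, the tangent space of the leaf is the common kernel of the differentials of the rational functions that are constant on leaves.

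**(C)** (Cartan's classification [20], [21].) Let $\mathfrak a$ be an infinite-dimensional Lie algebra of formal vector fields at $0\in\mathbb C^s$. Suppose that $\mathfrak a(0)=\mathbb C^s$ and that the fields vanishing at 0 form a maximal subalgebra. After a formal change of coordinates, the formal closure of $\mathfrak a$ is one of the following:

- all vector fields;
- the fields of zero, or of constant, divergence, with $s\ge2$;
- the fields that preserve the standard symplectic form, exactly or up to a constant factor, with $s$ even;
- the contact fields, with $s\ge3$ odd.

Casale [22] applied Cartan's structure theory in a related way to prove the irreducibility of a differential equation.

### A. Reachable sets

Call an input $x$ *admissible* at $h\in U$ if $f$ is regular at $(h,x)$, $f_xh\in U$, and $Df_x(h)$ is invertible. A word is admissible if each of its steps is. These conditions are Zariski open, and they hold for zero inputs.

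Following Jakubczyk and Sontag [23], define for each input coordinate $x^{(j)}$
$$\xi_j(h;x)=Df_x(h)^{-1}\,\partial f(h,x)/\partial x^{(j)}.$$
The Taylor coefficients of the $\xi_j$ at $x=0$ are regular vector fields on $U$. Let $\mathfrak g$ be the complex Lie algebra they generate. Its fields project under $\pi$ to fields on $Y$, because $\pi\circ f_x=\bar f_x\circ\pi$.

Let $E$ be one of three spaces: a power $U^k$, a Grassmann bundle of subspaces of $TU$, or the space of 3-jets at a fixed point of local biholomorphisms of $U$. Both $\mathfrak g$ and the admissible words act on $E$. For small $x$,
$$\frac{\partial}{\partial x^{(j)}}f_x^{-1}(z)=-\xi_j\bigl(f_x^{-1}(z);x\bigr). \tag{4}$$
Consequently, a submanifold of $E$ is locally preserved by all $f_x$ with $x$ small if and only if $\mathfrak g$ is tangent to it. The same holds for the inverses $f_x^{-1}$.

**Lemma 4 (Leaves are reachable and algebraic).** *Let $\mathcal L\subseteq E$ be a leaf of $\mathfrak g$ and $O$ its Zariski closure.*

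1. *The variety $O$ is irreducible, and $\mathcal L$ is a smooth Zariski-open subset of it.*
2. *Admissible words map points of $O$ into $O$.*
3. *Any point of $\mathcal L$ is carried to any other by an admissible word.*

*Proof.* Let $r=\dim\mathcal L$ and $z\in\mathcal L$. For small words of length $n$, the map $\mathbf x\mapsto F_{\mathbf x}z$ takes values in $\mathcal L$ by (4). Choose $n$ to maximize its generic rank. Near a small word where this rank is attained, its image is a submanifold $S\subseteq\mathcal L$.

Appending one small input cannot increase the rank. By the constant rank theorem, $f_x$ locally preserves $S$. So $\mathfrak g$ is tangent to $S$, and $\dim S=r$. The same argument for the inverses shows that every point of $\mathcal L$ can be reached from all points of some nonempty open subset of $\mathcal L$.

The images of $z$ under all admissible words of length $n$ form a constructible set, whose closure is irreducible of dimension $r$. This closure contains $S$, and therefore contains $\mathcal L$ by the identity theorem. It thus equals $O$. The constructible set contains a dense Zariski-open subset of $O$, so it meets every nonempty open subset of $\mathcal L$. Concatenating two words proves part 3.

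The admissible pairs in $O\times\mathbb C^m$ form an irreducible variety. A nonempty Euclidean-open subset of it is mapped into $O$. This proves part 2.

The fields of $\mathfrak g$ preserve the ideal of $O$, so their local flows preserve $O$. The set $O^\circ\subseteq O$ where $\mathfrak g$ has rank $r$ is Zariski open, hence connected. Each leaf in $O^\circ$ has dimension $r$ and so contains a smooth point of $O$. By the flows, all its points are smooth, and it is open in $O^\circ$. Connectedness gives $O^\circ=\mathcal L$. ∎

By (4), $\mathfrak g$ is tangent to $U_k$. Lemma 4 lets us apply (G) to the subset of $U_k$ where $\mathfrak g$ has maximal rank. A rational function that is constant on leaves is conserved, again by (4), and so lies in $L$ by hypothesis. Hence, on a dense Zariski-open subset of $U_k$,
$$\mathfrak g(h^1,\dots,h^k)\supseteq\bigoplus_{i=1}^k\ker D\pi(h^i). \tag{5}$$

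### B. A primitive quotient of a fibre

Choose a point $h_*\in U$, and let $Z$ be its fibre. By avoiding countably many proper subvarieties, we can arrange that:

- (5) holds at $h_*$ for $k=1$;
- (5) holds on a dense subset of $Z^k$ for every $k$;
- $h_*=G_a(x_*)$ for a point $x_*$ at which $G_a$ is a regular submersion.

Let $\mathfrak h=\{\xi\in\mathfrak g:\xi(h_*)\in T_{h_*}Z\}$. Since the fields of $\mathfrak g$ project to $Y$, a field that is tangent to $Z$ at one point is tangent to it everywhere. Thus $\mathfrak h$ is a subalgebra, and $\mathfrak h(h_*)=T_{h_*}Z$.

Let $\mathfrak h_0$ consist of the fields that vanish at $h_*$. Choose a maximal proper subalgebra $\mathfrak m$ of $\mathfrak h$ that contains $\mathfrak h_0$. Its codimension $s$ satisfies $1\le s\le\delta\le d$.

Consider the point $z_*=(h_*,\mathfrak m(h_*))$ of the Grassmann bundle. Since $[\mathfrak h_0,\mathfrak m]\subseteq\mathfrak m$, the lifts of the fields of $\mathfrak h_0$ vanish at $z_*$. The leaf of $\mathfrak h$ through $z_*$ therefore has dimension $\delta$. Locally it is the graph of an $\mathfrak h$-invariant distribution $\mathcal D$ of codimension $s$ on $Z$.

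This distribution is integrable. Let a one-form $\omega$ annihilate $\mathcal D$, and let $\xi,\eta\in\mathfrak m$. The Lie derivative of $\omega$ along $\xi$ also annihilates $\mathcal D$. At $h_*$ this gives $\xi(\omega(\eta))=\omega([\xi,\eta])=0$, and likewise with $\xi$ and $\eta$ exchanged. So $d\omega(\xi,\eta)=0$ at $h_*$. The flows of $\mathfrak h$ carry this condition to all nearby points, and Frobenius's theorem applies.

Let $\phi$ be the projection along $\mathcal D$ from a product neighbourhood of $h_*$ in $Z$ onto a neighbourhood $\Delta$ of $0=\phi(h_*)$ in $\mathbb C^s$. The algebra $\mathfrak h$ projects to an algebra $\mathfrak a$ on $\Delta$, with $\mathfrak a(0)=\mathbb C^s$. The fields of $\mathfrak a$ that vanish at 0 have preimage $\mathfrak m$, so they form a maximal subalgebra. By (5), $\dim\mathfrak a\ge ks$ for every $k$. Thus (C) applies to $\mathfrak a$.

We next show that this quotient is algebraic. Let $O$ be the closure of the leaf of $\mathfrak g$ through $z_*$. By Lemma 4 it is smooth at $z_*$, of dimension $\delta+\dim(\mathfrak g/\mathfrak h)$, and $\pi$ has rank $\dim(\mathfrak g/\mathfrak h)$ on it there. It follows that
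$$O\cap\{\pi=\pi(h_*)\}\ \text{ coincides near }z_*\text{ with the graph of }\mathcal D. \tag{6}$$
The Zariski closure $\tilde Z$ of this graph is therefore irreducible of dimension $\delta$.

Choose $\eta_1,\dots,\eta_s\in\mathfrak h$ whose projections form a basis at 0. Choose $\eta\in\mathfrak h$ whose projection vanishes at 0 and has an invertible linear part. Every algebra in (C) has such a field; examples appear in Section IV-C. Write
$$\eta\equiv\textstyle\sum_i\phi_i\,\eta_i\pmod{\mathcal D}.$$
By Cramer's rule, the $\phi_i$ are rational functions on $\tilde Z$. They descend to $\Delta$, where they form coordinates at 0. After shrinking the neighbourhoods we may thus take $\phi=(\phi_1,\dots,\phi_s)$.

A further polynomial change of coordinates keeps $\phi$ rational. Truncating the formal change in (C), we may therefore also assume that the 3-jets of $\mathfrak a$ at 0 are those of one of the listed algebras.

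Let $N$ be the field of rational functions on $\tilde Z$ that are constant along $\mathcal D$. It is finitely generated, has transcendence degree $s$, and contains the $\phi_i$. We also regard its elements as meromorphic functions on $\Delta$.

### C. Producing a saddle and a fold

Let $\gamma$ be a germ of a biholomorphism of $\mathbb C^s$ that fixes 0. Say that a word *realizes* $\gamma$ if it is admissible at general points of $Z$, induces a dominant rational self-map of $\tilde Z$, and pulls each $u\in N$ back to $u\circ\gamma\in N$. Realizable germs are closed under composition.

Let $\bar\xi\in\mathfrak a$ vanish at 0, and let $\xi\in\mathfrak h$ project to it. For small $\varepsilon$, Lemma 4(3), applied to 3-jets, gives an admissible word whose map $F$ has the same 3-jet at $h_*$ as the flow $\exp(\varepsilon\xi)$.

The point $F(h_*)$ lies in $Z$, so $F$ maps $Z$ into $Z$. Also $F$ preserves $O$, and $F(z_*)$ is close to $z_*$. By (6), $F$ preserves $\mathcal D$. It therefore realizes a germ with the 3-jet of $\exp(\varepsilon\bar\xi)$.

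Composing such words, we can realize, up to terms of order four, any composition of time-one flows of fields that belong to the listed algebra and vanish at 0.

If $s=1$, the field $z^3\partial_z$ gives a realizable germ
$$\psi(z)=z+z^3+O(z^4). \tag{7}$$

If $s\ge2$, the listed algebra contains one of the three algebras below. We write the coordinates as $(u,v)$, where $u$ collects the $q_i$ and $v$ collects the rest.

| Algebra | Coordinates | Linear field |
|---|---|---|
| divergence-free | $q_1,p_1,\dots,p_{s-1}$ | $(s-1)q_1\partial_{q_1}-\sum p_i\partial_{p_i}$ |
| symplectic for $\sum dq_i\wedge dp_i$ | $q_i,p_i$ | $\sum(q_i\partial_{q_i}-p_i\partial_{p_i})$ |
| contact for $d\zeta-\sum p_i\,dq_i$ | $q_i,p_i,\zeta$ | $\sum(q_i\partial_{q_i}-2p_i\partial_{p_i})-\zeta\partial_\zeta$ |

Each algebra also contains the Hamiltonian fields $H_{p_1}\partial_{q_1}-H_{q_1}\partial_{p_1}$ for $H=H(q_1,p_1)$. In the contact case one adds $(p_1H_{p_1}-H)\partial_\zeta$. A quarter turn, followed by the time-one flow for $H=p_1^3/3$, maps $(q_1,p_1)$ to $(q_1^2-p_1,q_1)$.

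The linear field and these two flows give realizable germs $g$ and $\psi=(\psi^u,\psi^v)$ with
$$g(u,v)=(\Lambda_1u,\Lambda_2v)+O(4),\qquad \psi^u(u,0)=(u_1^2,u_2,u_3,\dots)+O(4). \tag{8}$$
Here $O(4)$ denotes terms of order at least four. The matrices $\Lambda_1^{-1}$ and $\Lambda_2$ are diagonal, with entries in $(0,\exp(-1)]$.

### D. Counting periodic points

The following lemma is a complex version of the classical horseshoe near a tangency [24].

**Lemma 5 (Periodic points).** *Let $g,\psi$ satisfy (8), and let $\Delta'$ be a neighbourhood of 0. There is $\mu$ such that, for $T=\psi\circ g^\mu$ and every $n\ge1$, the map $T^n$ has isolated fixed points of total multiplicity at least $2^n$. Their orbits, including the intermediate iterates of $g$, stay in $\Delta'$.*

*Proof.* The local stable and unstable manifolds of $g$ are holomorphic graphs over the coordinate subspaces. A lowest-order term $\chi$ of degree at most three in the unstable graph would satisfy $\chi(\Lambda_1u)=\Lambda_2\chi(u)$, which forces $\chi=0$. The stable graph is treated in the same way. We can thus straighten both manifolds without changing (8).

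Now $g=(\Lambda_1u+g_1,\Lambda_2v+g_2)$ with $g_1(0,v)=0$ and $g_2(u,0)=0$. We use the maximum norm. Choose a closed polydisc of radius $\varepsilon$ inside $\Delta'$ on which $g_1$ and $g_2$ are $\frac1{10}$-Lipschitz.

For each $(u,v)$ in this polydisc, there is a unique orbit $(u^j,v^j)_{j=0}^\mu$ of $g$ in the polydisc with $u^\mu=u$ and $v^0=v$. Indeed, the assignment
$$u^j\leftarrow\Lambda_1^{-1}\bigl(u^{j+1}-g_1(u^j,v^j)\bigr),\qquad v^{j+1}\leftarrow\Lambda_2v^j+g_2(u^j,v^j)$$
is a $\frac12$-contraction on such sequences. The orbit depends holomorphically on $(u,v)$. It satisfies $|u^j|\le|u^{j+1}|/2$ and $|v^{j+1}|\le|v^j|/2$. Therefore $\alpha(u,v)=u^0$ and $\beta(u,v)=v^\mu$ have norm at most $2^{-\mu}\varepsilon$.

By (8), $u\mapsto\psi^u(u,0)$ has an isolated zero of multiplicity two at 0. Choose $\varepsilon'\le\varepsilon$ so that it has no other zero on $|u|\le\varepsilon'$, and so that $|\psi^v(u,0)|\le\varepsilon/2$ there. For $\theta\in[0,1]$, consider the equations
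$$\psi\bigl(u_{(i)},\theta\beta(u_{(i)},v_{(i)})\bigr)=\bigl(\theta\alpha(u_{(i+1)},v_{(i+1)}),\,v_{(i+1)}\bigr),\qquad i\in\mathbb Z/n, \tag{9}$$
on the polydisc $|u_{(i)}|\le\varepsilon'$, $|v_{(i)}|\le\varepsilon$.

If $\mu$ is large, independently of $n$, there are no solutions on the boundary. The $u$-component of equation $i$ fails when $|u_{(i)}|=\varepsilon'$, and its $v$-component fails when $|v_{(i+1)}|=\varepsilon$. The solutions thus form a compact analytic subset of the open polydisc, and so are finite in number. Their total multiplicity is a topological degree, which is independent of $\theta$. At $\theta=0$ the only solution is the origin, with multiplicity $2^n$.

At $\theta=1$, put $z_i=(\alpha(u_{(i)},v_{(i)}),v_{(i)})$. This change of variables is holomorphic and injective, hence biholomorphic onto its image. It turns (9) into $T(z_i)=z_{i+1}$. Eliminating $z_1,\dots,z_{n-1}$ preserves multiplicities and gives $T^n(z_0)=z_0$. ∎

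### E. From periodic points to degrees

*Proof of Proposition 2.* If $s=1$, let $T$ be the germ (7) and $\Psi_n=T^n$. If $s\ge2$, let $T$ be as in Lemma 5, for a neighbourhood $\Delta'$ chosen below, and let $\Psi_n=T^n-\mathrm{id}$. In both cases a word of some length $\ell$ realizes $T$, so the coordinates of $\Psi_n$ belong to $N$. We claim that $N$ is finite over $\mathbb C(\Psi_n)$ and
$$[N:\mathbb C(\Psi_n)]\ge2^n. \tag{10}$$

Let $s=1$. If $T^*N=N$, then $T$ is an automorphism of a compact Riemann surface with expansion (7) at a fixed point. This is impossible. In genus zero an automorphism is determined by its 2-jet, and in positive genus the stabilizer of a point is finite. Hence $[N:T^*N]\ge2$, and (10) follows.

Let $s\ge2$. Write $N=\mathbb C(\phi,u)$ with a primitive element $u$, and let $B\subset\mathbb C^{s+1}$ be the corresponding hypersurface. The meromorphic map $j(z)=(z,u(z))$ from $\Delta$ to $B$ is injective. Choose a polydisc $\Delta'\subseteq\Delta$ that $g$ and $\psi$ map biholomorphically into $\Delta$.

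By the identity theorem, $j$ intertwines $g$ and $\psi$ on $\Delta'$ with the dominant rational self-maps of $B$ that they induce. Consider the open set of points whose orbit under the steps of $T^n$ stays in $\Delta'$. On this set, outside a nowhere dense analytic subset, $T^n(z)-z$ is the value at $j(z)$ of the rational map $\Psi_n:B\dashrightarrow\mathbb C^s$. By Lemma 5, almost every small value of $T^n-\mathrm{id}$ has at least $2^n$ distinct preimages outside that subset. So $\Psi_n$ is dominant and (10) holds.

It remains to compare (10) with $D=\deg G_{a+n\ell}$. Let $\kappa$ be the restriction of $G_a$ to an affine subspace through $x_*$ on which it is a local biholomorphism. Let $Z'$ be the Zariski closure of the pullback by $\kappa$ of the graph of $\mathcal D$. It is irreducible, it dominates $\tilde Z$, and it does not depend on $n$. By (10), a general fibre of the induced map $\Psi_n:Z'\dashrightarrow\mathbb C^s$ has at least $2^n$ irreducible components.

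Let $F$ be the map of the word that realizes $T$. Its $n$-fold repetition is admissible at general points of $Z$. Thus $F^n\circ\kappa$ is a specialization of $G_{a+n\ell}$ at which the reduced denominators do not vanish, and it has degree at most $D$.

The map $\Psi_n$ on $Z'$ is obtained from $F^n\circ\kappa$ and its Jacobian by fixed rational formulas. It is therefore given by $s$ quotients of polynomials of degree $O(D)$. Bézout's inequality bounds the number of components of a general fibre by $O(D^s)$. Hence $2^n=O(D^s)$, and $s\le d$ completes the proof. ∎

### F. End-to-end complexity

*Proof of Theorem 1.* Start with $L=\mathbb C$. While $L\ne M$ and some conserved quantity lies outside $L$, apply Proposition 1 and then Lemma 3. Each round adds two layers and increases the transcendence degree of $L$. There are at most $d$ rounds.

Suppose that the process ends with $L=M$, after layers $\mathbf v^1,\dots,\mathbf v^J$. Each matrix $A_j$ in (3) is rational in $x$ and the earlier layers, and $\rho$ is rational in all the layers. Initialize (2) with $\mathbf s^j_a=\mathbf v^j(G_a)$. By (3) and induction, $\mathbf s^j_t$ is a nonzero multiple of $\mathbf v^j(G_t)$. All substitutions are defined because $G_t$ is dominant. So the stack agrees with the network.

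The first $a$ steps have constant cost. Each layer then takes three stages.

1. Forming the transition matrices takes depth $O(1)$ and size $O(n)$.
2. Computing their prefix products takes depth $O(\log n)$ and size $O(n)$ [2].
3. Applying the products to the initial vector and normalizing takes depth $O(1)$ and size $O(n)$.

This is case (a).

Otherwise Proposition 2 applies. Setting the last input to zero shows that $\deg y_n$ is nondecreasing. Lemma 2 then gives $\deg y_n\ge2^{cn}$ for all large $n$.

The depth bound follows from Kung's degree argument [8], which we phrase with heights to allow square roots. Suppose that a circuit equals $y_n$ on an open ball. Going through the gates in order, shrink the ball until each gate value is analytic and is either identically zero or nowhere zero. The sign gates are then constant. Restrict to a general line through the ball, which preserves $\deg y_n$.

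Every gate now computes an algebraic function of one variable. Define its height as its number of poles, with multiplicity, on a compact curve where it is rational, divided by the degree of that curve over the line. Inputs have height at most 1 and constants have height 0. Height is subadditive under sums and products, unchanged by inversion, and halved by a square root. For rational functions it equals the degree. With fan-in $K\ge2$ we obtain $\deg y_n\le K^{\text{depth}}$. This is case (b).

The two depth bounds are incompatible, so exactly one case holds. ∎

## V. Examples

### A. Rational scans

Let $\otimes$ be a rational associative operation on $\mathbb R^d$ with identity $e$, regular at $(h,e)$ for general $h$. The Kalman filtering operator of [3] is an example. Take $f(h,x)=h\otimes(e+x)$ with a free initial state.

By associativity, $h_n$ has bounded degree in $h_0$. Steps 2 and 3 of the proof of Proposition 1 then apply with $L=\mathbb C$ and $u_0=\sum_it_ih^{(i)}$, where $h^{(i)}$ are the coordinates of $h$. They give a single layer whose span contains these coordinates. Every such scan is thus a matrix product followed by a linear-fractional readout.

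### B. A network that needs two layers

With state $(p,q)$ and input $(\alpha,\beta)$, take the update
$$(p,q)\mapsto(p+\alpha,\ q+\beta/p),$$
a free initial state, and output $q$. The layers $(1,p)$ and $(1,q)$ put this network in case (a). The output $y_n$ has $n$ distinct poles as a function of $p_0$, whereas a one-layer stack has bounded degree in the initial state. So stacks cannot be replaced by single layers in Theorem 1.

### C. A reversible network

With the same conventions, take the coupling update
$$p'=p+\alpha q^2,\qquad q'=q+\beta p'.$$
Each step preserves volume and has a polynomial inverse. When all inputs equal $(1,1)$, no terms cancel and $y_n$ has degree $2^n$ in the initial state. This network is in case (b), so invertibility does not suffice for parallelization.

## VI. Discussion

For rational recurrent networks with a skip input, stacked linear recurrences account for every exact parallel speedup beyond a constant factor. In particular, an exact algorithm of sublinear depth and arbitrary size can always be replaced by one of logarithmic depth and linear size.

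The theorem has limits. It concerns exact evaluation, so it does not rule out approximate methods such as [10], [11]. It does not cover transcendental functions of the state, such as $\tanh$, or circuits with transcendental gates. It bounds the number of layers but gives no explicit bound on their widths. Finally, both halves of the proof use the skip input. A depth dichotomy without it would bear on whether the iterates of a single rational map can have intermediate degree growth, which to our knowledge is open in general [14].
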